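\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Ent}{\mathrm{Ent}}

\title{The Broken Replica Symmetry Bound from Slepian's Inequality and
the Law of Large Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By replacing each expectation in the Parisi recursion with a sample mean,
we obtain a short proof of Guerra's bound for the Sherrington-Kirkpatrick
model with Gaussian couplings. The sampled recursion is an explicit function
of finitely many variables, with nonpositive mixed second derivatives.
Slepian's inequality therefore applies to it directly, and the law of large
numbers gives the bound. Neither tilted replica states nor Ruelle
probability cascades are needed. The result holds for every size,
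temperature, external field and functional order parameter, and also almost
surely in the infinite volume limit. The finite volume bound extends to the
$p$-spin model with even $p$.
\end{abstract}

\section{Introduction}

The purpose of this paper is to give an elementary proof of the theorem of
Guerra \cite{G}, according to which the Parisi {\it Ansatz} \cite{P} bounds
from below the quenched free energy of the Sherrington-Kirkpatrick model
\cite{SK}, at every finite size. This is one half of the Parisi formula. The
other half is due to Talagrand \cite{T}, and will not concern us. We refer to
\cite{C} for the history.

The Parisi functional is built from iterated fractional moments, and the
difficulty is to carry a Gaussian comparison through this iteration. There
are two standard ways to do it. In \cite{G}, the whole iteration is
differentiated along an interpolation. This requires a hierarchy of tilted
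states, their replicas, and the derivatives of all the tilting densities
with respect to all the noises. Aizenman, Sims and Starr \cite{ASS} made the
differentiation easy, by coupling the spins to a reservoir with random
weights. The work then moves to the reservoir. One has to construct the
Ruelle probability cascades \cite{R} from Poisson processes, show that they
can be normalized, and prove the invariance property through which they
reproduce the iteration. This is the usual simplified proof, see \cite{PT},
\cite{Pbook}.

Here we keep the fractional powers as they are, and replace each expectation
by the arithmetic mean of $n$ samples. What we get is a function of finitely
many variables, made out of exponentials by taking sums and concave powers.
These two operations preserve the property of being increasing with
nonpositive mixed second derivatives. Hence the classical inequality of
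Slepian \cite{S}, in the form of Kahane \cite{K}, can be applied as it
stands. When $n\to\infty$, the sample means turn back into expectations, and
the bound follows. No interpolation appears, apart from the one line proof
of Slepian's inequality, and no random weights are introduced.

Our argument is closest to that of \cite{ASS}. The two Gaussian fields that
we compare are the ones used there, restricted to a finite tree, and the
square which orders their covariances goes back to \cite{G}. The kinship of
these interpolations with Slepian's inequality is noted in \cite{ASS2}. The
step which is new, to our knowledge, is the use of the sampled recursion in
place of the cascades.

The paper is organized as follows. Sections 2 and 3 define the model and
the Parisi functional. In Section 4 we state the theorem, and prove the bound
for piecewise constant, strictly positive order parameters. This is the
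heart of the matter. Section 5 contains the routine passages to general
order parameters and to infinite volume. They are common to all approaches,
and are included for completeness. Section 6 treats the $p$-spin model, and
Section 7 gives some conclusions.

\section{Basic definitions for the model}

Let $\sigma\in\{-1,1\}^N$, $\beta>0$, $h\in\R$, and let $J_{ij}$,
$1\le i<j\le N$, be independent standard Gaussian variables. We define
\begin{gather*}
Z_N(\beta,h,J)=\sum_\sigma\exp\Bigl(\frac{\beta}{\sqrt N}
\sum_{i<j}J_{ij}\sigma_i\sigma_j+\beta h\sum_i\sigma_i\Bigr),\\
\alpha_N(\beta,h)=N^{-1}E\log Z_N(\beta,h,J).
\end{gather*}
The quenched free energy per site is $-\alpha_N/\beta$. The overlap of two
configurations is $R=R(\sigma,\sigma')=N^{-1}\sum_i\sigma_i\sigma'_i$.

It is convenient to add to the energy one more independent standard
Gaussian variable $g$, by setting
$$
G_N(\sigma)=\frac1{\sqrt N}\sum_{i<j}J_{ij}\sigma_i\sigma_j+\frac g{\sqrt2},
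\qquad
\hat Z_N=\sum_\sigma\exp\Bigl(\beta G_N(\sigma)+\beta h\sum_i\sigma_i\Bigr).
$$
Since $\hat Z_N=e^{\beta g/\sqrt2}Z_N$, we have exactly
\begin{equation}\label{cov}
E\log\hat Z_N=N\alpha_N,\qquad
E\,G_N(\sigma)G_N(\sigma')=\frac N2R^2 .
\end{equation}

\section{The Parisi {\it Ansatz}}

A functional order parameter is a nondecreasing function
$x:[0,1]\to[0,1]$. We associate to it the solution $f(q,y;x)$ of
\begin{equation}\label{pde}
\partial_qf+\frac12\bigl(\partial_y^2f+x(q)(\partial_yf)^2\bigr)=0,
\qquad f(1,y)=\log\cosh(\beta y),
\end{equation}
understood in the usual way, which we recall. Suppose first that $x$ is
piecewise constant, with $x=m_a$ on $[q_{a-1},q_a)$, where
\begin{equation}\label{step}
0=q_0\le q_1\le\dots\le q_K=1,\qquad 0\le m_1\le\dots\le m_K\le1 .
\end{equation}
Then, for $q_{a-1}\le q\le q_a$, and with $z$ a standard Gaussian variable,
\begin{equation}\label{rec}
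f(q,y)=\frac1{m_a}\log E\exp\bigl(m_af(q_a,y+z\sqrt{q_a-q})\bigr).
\end{equation}
For $m_a=0$, the right hand side is read as $Ef(q_a,y+z\sqrt{q_a-q})$. Any
two piecewise constant order parameters satisfy
\begin{equation}\label{lip}
|f(q,y;x)-f(q,y;\bar x)|\le\frac{\beta^2}2\int_q^1|x(q')-\bar x(q')|\,dq'.
\end{equation}
This estimate is stated in \cite{G}, and we prove it in Section 5. For
general $x$, the function $f$ is obtained by continuous extension in the
$L^1$ norm. The extension is the weak solution of (\ref{pde}), see
\cite{JT}.

\begin{definition}
The Parisi functional, and the Parisi solution, are
\begin{gather*}
\bar\alpha(\beta,h;x)=\log2+f(0,h;x)-\frac{\beta^2}2\int_0^1q\,x(q)\,dq,\\
\bar\alpha(\beta,h)=\inf_x\bar\alpha(\beta,h;x).
\end{gather*}
\end{definition}

Let us write the recursion (\ref{rec}) in multiplicative form. Assume
$m_1>0$, put $m_{K+1}=1$, and define
$$
\lambda_a=m_a/m_{a+1}\in(0,1],\qquad a=1,\dots,K.
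$$
Let $z_a=(z_{a,0},\dots,z_{a,N})$, $a=1,\dots,K$, be independent standard
Gaussian vectors, and let $E_a$ denote integration over $z_a$. For a
positive square integrable function $U(z_1,\dots,z_K)$, we set
\begin{equation}\label{M}
U_K=U,\qquad U_{a-1}=E_a\bigl(U_a^{\lambda_a}\bigr),\qquad M(U)=U_0 .
\end{equation}
Thus $U_a$ is a function of $z_1,\dots,z_a$, and $M(U)$ is a number.

We need two examples. With
$$
y_{a,i}=h+\sum_{b\le a}\sqrt{q_b-q_{b-1}}\,z_{b,i},\qquad
c_a=\beta\sqrt{N(q_a^2-q_{a-1}^2)/2},
$$
they are
$$
A=\prod_{i=1}^N2\cosh(\beta y_{K,i}),\qquad
B=\exp\sum_{a=1}^Kc_az_{a,0}.
$$
By downward induction on $a$, using (\ref{rec}) at each site for $A$, and
$Ee^{cz}=e^{c^2/2}$ for $B$, we find
\begin{align*}
\log A_a&=m_{a+1}\sum_{i=1}^N\bigl(\log2+f(q_a,y_{a,i})\bigr),\\
\log B_a&=m_{a+1}\Bigl(\sum_{b\le a}c_bz_{b,0}
+\frac12\sum_{b>a}m_bc_b^2\Bigr).
\end{align*}
Since $\sum_bm_bc_b^2=\beta^2N\int_0^1q\,x(q)\,dq$, the case $a=0$ gives
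\begin{equation}\label{ratio}
\frac{M(A)}{M(B)}=\exp\bigl(m_1N\bar\alpha(\beta,h;x)\bigr).
\end{equation}

\section{The main result}

We will prove the following theorem, which is Theorem 3 of \cite{G}.

\begin{theorem}\label{main}
For every $N\ge1$, $\beta>0$, $h\in\R$, and every functional order
parameter $x$,
\begin{equation}\label{bound}
N^{-1}E\log Z_N(\beta,h,J)\le\bar\alpha(\beta,h;x).
\end{equation}
Hence $\alpha_N(\beta,h)\le\bar\alpha(\beta,h)$ for every $N$. Moreover, the
limit $\alpha(\beta,h)=\lim_N\alpha_N(\beta,h)$ exists, and, $J$-almost
surely,
$$
\lim_{N\to\infty}N^{-1}\log Z_N(\beta,h,J)=\alpha(\beta,h)
\le\bar\alpha(\beta,h).
$$
\end{theorem}

Throughout this Section, $x$ is as in (\ref{step}), with $m_1>0$. Our tool
is the inequality of Slepian and Kahane.

\begin{lemma}\label{slepian}
Let $I$ be a finite set, and let $\Phi\in C^2(\R^I)$ grow at most
exponentially, together with its first and second derivatives. Assume that
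$\partial_k\partial_l\Phi\le0$ for $k\ne l$. Let $X,Y$ be Gaussian vectors in
$\R^I$, with the same means and the same variances, such that
$\Cov(X_k,X_l)\ge\Cov(Y_k,Y_l)$ for all $k,l$. Then $E\Phi(X)\le E\Phi(Y)$.
\end{lemma}

For the proof, we may translate $\Phi$, and take $X,Y$ centered and
independent. With $X^t=\sqrt t\,X+\sqrt{1-t}\,Y$, Gaussian integration by
parts gives, for $0<t<1$,
\begin{equation}\label{ibp}
\frac d{dt}E\Phi(X^t)=\frac12\sum_{k,l}
\bigl(EX_kX_l-EY_kY_l\bigr)\,E\,\partial_k\partial_l\Phi(X^t).
\end{equation}
The diagonal terms vanish, and the others are nonpositive.\qed

\medskip
Now we introduce the sampled version of (\ref{M}). Let $[n]=\{1,\dots,n\}$.
We regard the words $w\in[n]^a$, $0\le a\le K$, as the vertices of a tree,
in which the children of $w$ are the words $wr$, $r\in[n]$. Given positive
numbers $u=(u_w)_{w\in[n]^K}$ on the leaves, we set $V_w=u_w$ for
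$w\in[n]^K$, and
\begin{equation}\label{Mn}
V_w=\frac1n\sum_{r=1}^nV_{wr}^{\lambda_a}\quad\text{for }w\in[n]^{a-1},
\qquad M_n(u)=V_\emptyset .
\end{equation}
The function $M_n$ is homogeneous of degree $\lambda_1\cdots\lambda_K=m_1$.
We need two further properties. The first is an instance of a familiar rule
for composing submodular functions \cite{Top}.

\begin{lemma}\label{sub}
Let $I=[n]^K\times\{-1,1\}^N$. The function of $v\in\R^I$
$$
\Phi(v)=M_n(u),\qquad u_w=\sum_\sigma e^{v(w,\sigma)},
$$
satisfies the assumptions of Lemma \ref{slepian}.
\end{lemma}

To see this, consider the class of positive smooth functions $\phi$ on
$\R^I$ such that
$$
0\le\partial_k\phi\le\phi,\quad|\partial_k\partial_l\phi|\le\phi
\quad\text{for all }k,l,\qquad
\partial_k\partial_l\phi\le0\quad\text{for }k\ne l.
$$
It contains the functions $e^{v_k}$, and is closed under linear combinations
with positive coefficients. It is also closed under
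$\phi\mapsto\phi^\lambda$, for $0<\lambda\le1$. Indeed,
$\partial_k\phi^\lambda=\lambda\phi^{\lambda-1}\partial_k\phi$ lies between
$0$ and $\phi^\lambda$, while
$$
\partial_k\partial_l\phi^\lambda
=\lambda\phi^{\lambda-1}\partial_k\partial_l\phi
-\lambda(1-\lambda)\phi^{\lambda-2}\,\partial_k\phi\,\partial_l\phi
$$
is nonpositive for $k\ne l$, and is always bounded in absolute value by
$\lambda(2-\lambda)\phi^\lambda\le\phi^\lambda$. Therefore $\Phi$ is in the
class. The growth conditions follow, because $|\partial_k\log\Phi|\le1$.\qed

\medskip
The second property is the law of large numbers. Attach to the nonempty
words $w$ independent standard Gaussian vectors $z_w\in\R^{N+1}$,
independent of $J$ and $g$. Write $w|b$ for the word formed by the first $b$
letters of $w$. For $U$ as in (\ref{M}), and $w\in[n]^a$, put
$$
U[w]=U_a(z_{w|1},\dots,z_{w|a}).
$$
We denote by $M_n[U]$ the value of $M_n$ at $u_w=U[w]$, $w\in[n]^K$.

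\begin{lemma}\label{lln}
If $U>0$ and $EU^2<\infty$, then $\lim_{n\to\infty}EM_n[U]=M(U)$.
\end{lemma}

In fact, let $\varepsilon_a=E|V_w-U[w]|$, which has the same value for all
$w\in[n]^a$. We have $\varepsilon_K=0$. For $w\in[n]^{a-1}$, write
$$
V_w-U[w]=\frac1n\sum_r\bigl(V_{wr}^{\lambda_a}-U[wr]^{\lambda_a}\bigr)
+\frac1n\sum_r\bigl(U[wr]^{\lambda_a}-U[w]\bigr).
$$
The first average has $L^1$ norm at most $\varepsilon_a^{\lambda_a}$, by
$|s^{\lambda_a}-t^{\lambda_a}|\le|s-t|^{\lambda_a}$ and Jensen's inequality.
Given $z_{w|1},\dots,z_{w|a-1}$, the terms of the second average are
independent, and they are centered by (\ref{M}). Hence
$$
\varepsilon_{a-1}\le\varepsilon_a^{\lambda_a}
+\bigl(n^{-1}EU_a^{2\lambda_a}\bigr)^{1/2}.
$$
The moments here do not depend on $n$, and they are finite, since
$EU_{a-1}^2\le EU_a^{2\lambda_a}\le1+EU_a^2$. By downward induction, every
$\varepsilon_a$ tends to zero. The case $a=0$ proves the lemma.\qed

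\medskip
We can now prove (\ref{bound}). For $(w,\sigma)\in I$, define
\begin{align*}
X(w,\sigma)&=\beta h\sum_i\sigma_i+\beta G_N(\sigma)
+\sum_{b=1}^Kc_bz_{w|b,0},\\
Y(w,\sigma)&=\beta h\sum_i\sigma_i
+\beta\sum_{b=1}^K\sqrt{q_b-q_{b-1}}\sum_{i=1}^Nz_{w|b,i}\,\sigma_i .
\end{align*}
These fields have the same means. If the longest common initial segment of
$w$ and $w'$ has length $a$, their covariances between $(w,\sigma)$ and
$(w',\sigma')$ are, respectively, $\beta^2N(R^2+q_a^2)/2$ and
$\beta^2Nq_aR$. The difference is
\begin{equation}\label{square}
\frac{\beta^2N}2\,(R-q_a)^2\ge0,
\end{equation}
and it vanishes on the diagonal, where $R=q_K=1$. By Lemmas \ref{slepian}
and \ref{sub}, we have $E\Phi(X)\le E\Phi(Y)$. On the other hand,
$$
\sum_\sigma e^{X(w,\sigma)}=\hat Z_N\,B[w],\qquad
\sum_\sigma e^{Y(w,\sigma)}=A[w].
$$
Since $M_n$ is homogeneous, and $\hat Z_N$ is independent of the $z_w$, the
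inequality reads
$$
E\bigl(\hat Z_N^{m_1}\bigr)\,EM_n[B]\le EM_n[A].
$$
Let $n\to\infty$, with $N$ and $x$ fixed. Lemma \ref{lln} and (\ref{ratio})
give
\begin{equation}\label{moment}
E\bigl(\hat Z_N^{m_1}\bigr)\le\exp\bigl(m_1N\bar\alpha(\beta,h;x)\bigr).
\end{equation}
By Jensen's inequality and (\ref{cov}), the left hand side is at least
$\exp(m_1N\alpha_N)$. This proves (\ref{bound}) for piecewise constant $x$
with $m_1>0$.\qed

\medskip
Notice that (\ref{moment}) is the known extension of Guerra's bound to
fractional moments \cite{T2}.

\section{General order parameters and the infinite volume limit}

The rest of Theorem \ref{main} follows from standard arguments. We use the
logarithmic Sobolev inequality of Gross \cite{Gr}. For the standard Gaussian
measure on $\R^d$, and smooth $\phi$ with $\phi$ and $\nabla\phi$ square
integrable, it states that $\Ent(\phi^2)\le2E|\nabla\phi|^2$, where
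$\Ent(\psi)=E(\psi\log\psi)-E\psi\log E\psi\ge0$. The following consequence
is Herbst's argument, see \cite{L}.

\begin{lemma}\label{herbst}
Let $u$ be a smooth $L$-Lipschitz function of a standard Gaussian vector.
Put $\Lambda(m)=m^{-1}\log Ee^{mu}$ for $m\ne0$, and $\Lambda(0)=Eu$. Then
$|\Lambda(m)-\Lambda(m')|\le L^2|m-m'|/2$ for all real $m,m'$.
\end{lemma}

Indeed, $\Lambda$ is continuous, and
$m^2\Lambda'(m)=\Ent(e^{mu})/Ee^{mu}$ for $m\ne0$. The choice
$\phi=e^{mu/2}$ shows that this lies between $0$ and $m^2L^2/2$.\qed

\medskip
Let us prove (\ref{lip}), by comparing the two recursions step by step (for
a proof of this kind see also \cite{A}). We may use the same points $q_a$
for $x$ and $\bar x$, since subdividing an interval does not change $f$. The
map $f(q_a,\cdot)\mapsto f(q,\cdot)$ in (\ref{rec}) preserves order, and
commutes with translations and with the addition of constants. Hence it does
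not increase uniform distances, nor Lipschitz constants. In particular, $f$
is $\beta$-Lipschitz in $y$. By Lemma \ref{herbst}, with
$L=\beta\sqrt{q_a-q}$, replacing $m_a$ by $\bar m_a$ in (\ref{rec}) changes
the result by at most $\beta^2(q_a-q)|m_a-\bar m_a|/2$. Adding these errors
over the intervals, we get (\ref{lip}).

It follows that $\bar\alpha(\beta,h;x)$ is continuous in $x$ for the $L^1$
norm. Every order parameter $x$ is the uniform limit of the order parameters
$\min\{1,(\lfloor kx\rfloor+1)/k\}$, as $k\to\infty$. These are strictly
positive, and have the form (\ref{step}) outside a finite set. Therefore
(\ref{bound}) holds for all $x$.

The existence of the limit is the theorem of Guerra and Toninelli
\cite{GT}, whose proof we recall. Split the sites into two blocks, of sizes
$N_1+N_2=N$, with overlaps $R_1,R_2$. By convexity,
$N_1R_1^2+N_2R_2^2\ge NR^2$, with equality when $\sigma=\sigma'$. We apply
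Lemma \ref{slepian} to $\Phi(v)=\log\sum_\sigma e^{v(\sigma)}$, with
$$
X=\beta h\sum_i\sigma_i+\beta G_{N_1}+\beta G'_{N_2},\qquad
Y=\beta h\sum_i\sigma_i+\beta G_N,
$$
where $G_{N_1}$ and $G'_{N_2}$ are independent fields on the two blocks. The
result is $N_1\alpha_{N_1}+N_2\alpha_{N_2}\le N\alpha_N$. Hence $\alpha_N$
converges to $\alpha=\sup_N\alpha_N$, and $\alpha\le\bar\alpha(\beta,h)$.

Finally, $\log Z_N$ is a Lipschitz function of $J$, with
$L^2\le\beta^2N/2$. Lemma \ref{herbst} with $m'=0$, and the exponential
Markov inequality, give for every $\delta>0$
$$
P\bigl(|N^{-1}\log Z_N-\alpha_N|\ge\delta\bigr)\le2e^{-N\delta^2/\beta^2}.
$$
Almost sure convergence follows from the Borel-Cantelli lemma. The proof of
Theorem \ref{main} is complete.\qed

\section{The bound in the $p$-spin model}

Let $p\ge2$ be even. Define $\hat Z_N$ as in Section 2, but with
$$
G_N(\sigma)=(2N^{p-1})^{-1/2}\sum_{i_1,\dots,i_p=1}^N
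J_{i_1\dots i_p}\sigma_{i_1}\cdots\sigma_{i_p},
$$
where the couplings are independent standard Gaussian variables. The
covariance is $NR^p/2$. Put $s(q)=pq^{p-1}/2$, and define $f_p$ as in
Section 3, with $s(q_a)-s(q)$ in place of $q_a-q$ in (\ref{rec}).

\begin{theorem}
For even $p\ge2$, every $N\ge1$, $\beta>0$, $h\in\R$, and every functional
order parameter $x$,
$$
N^{-1}E\log\hat Z_N\le\log2+f_p(0,h;x)
-\frac{\beta^2}4\,p(p-1)\int_0^1q^{p-1}x(q)\,dq .
$$
\end{theorem}

For the proof, replace $q_b-q_{b-1}$ by $s(q_b)-s(q_{b-1})$ in $y_{a,i}$ and
in $Y$, and take $c_a^2=\beta^2N(p-1)(q_a^p-q_{a-1}^p)/2$. Then
(\ref{ratio}) holds with the new functional, and (\ref{square}) becomes
$$
\frac{\beta^2N}2\bigl(R^p-pRq_a^{p-1}+(p-1)q_a^p\bigr).
$$
This is nonnegative, by the convexity of $R^p$, and vanishes on the
diagonal. The rest of Section 4 is unchanged. The proof of (\ref{lip}) now
gives the same estimate with $s'(q')\,dq'$ in place of $dq'$, which allows
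us to pass to general $x$.\qed

\section{Conclusions and outlook}

We have seen that the broken replica symmetry bound is the limit of
Slepian's inequality on finite trees. Each assumption has one visible role.
The order parameter must be nondecreasing, and bounded by one, in order that
the powers $\lambda_a$ be concave. The covariance of the energy must be a
convex function of the overlap, in order that the two fields be comparable.

We have considered only the inequality. The separate sum rule of \cite{G},
which writes the difference between the two sides in terms of overlap
fluctuations, is not derived here. At finite $n$, the difference
$E\Phi(Y)-E\Phi(X)$ is given exactly by (\ref{ibp}). It would be interesting
to know whether this finite dimensional expression can also shorten the
proof of the opposite bound.

\end{document}
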